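\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sh}{\mathcal{S}}
\DeclareMathOperator{\nnz}{nnz}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{A Simple Analysis of Sparse Co-occurring Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse co-occurring directions (SCOD) approximates the product $XY^T$ of two sparse matrices in one pass, using sketches with $\ell$ columns. The main theorem of Wan and Zhang bounds its spectral error by $16\|X\|_F\|Y\|_F/(5\ell)$ with probability $1-\delta$. Existing analyses split the error into two sums, which are controlled by separate arguments, and their guarantee for simultaneous iteration rests on random matrix theory. In this paper, we give a short proof that needs neither the split nor random matrix theory. The key idea is to follow a single potential, which is subadditive and cannot be increased by shrinkage, so that the theorem reduces to a statement about one buffer. Both random steps in that buffer are then handled by one fact, namely that the standard normal density is below $1/2$. The proof is self-contained, covers every $\ell$ and $\delta$, and lowers the constant from $16/5$ to $3$.
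\end{abstract}

\section{Introduction}
Approximate matrix multiplication (AMM) with limited space replaces two large matrices $X\in\R^{m_x\times n}$ and $Y\in\R^{m_y\times n}$, whose columns $X_i,Y_i$ arrive in a stream, by sketches $B_X\in\R^{m_x\times\ell}$ and $B_Y\in\R^{m_y\times\ell}$ with $B_XB_Y^T\approx XY^T$. It is useful in tasks such as regression and canonical correlation analysis when the exact product does not fit in memory.

The first methods used column sampling \citep{DKM06} or random projection \citep{Sarlos06}, and their error decays as $1/\sqrt{\ell}$. Later, building on frequent directions (FD) \citep{Liberty13}, \citet{COD} introduced co-occurring directions (COD), which achieves the spectral norm bound
\[
\|XY^T-B_XB_Y^T\|\le 2\|X\|_F\|Y\|_F/\ell .
\]
However, COD runs no faster when the inputs are sparse. Following the sparse version of FD \citep{SFD}, \citet{WZ} therefore proposed SCOD. It compresses each buffer of columns by simultaneous iteration (SI), repeats the compression until a random test accepts it, and merges the result into the sketch by the shrinkage step of COD. Their main result (Theorem 2 in their paper) is that, with probability at least $1-\delta$,
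\begin{equation}\label{eq:WZ}
\|XY^T-B_XB_Y^T\|\le\frac{16\|X\|_F\|Y\|_F}{5\ell}.
\end{equation}
Concurrently, \citet{Luo} analyzed a variant without the test, and obtained a bound that adapts to low rank.

Both proofs separate the total compression error from the total shrinkage error. They bound the latter by the sum of all shrinkage thresholds, and then need another telescoping argument for this sum. Moreover, both works rely on a guarantee for SI that comes from estimates for the extreme singular values of Gaussian matrices. \citet{WZ} further need a Chernoff bound for a Gaussian quadratic form to analyze the test.

In this paper, we prove (\ref{eq:WZ}) from basic linear algebra and probability. The simplification has two parts.
\begin{itemize}
\item First, we measure a sketch $B$ of a matrix $A$ by the potential $\ell\|A-B\|+\|B\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Shrinkage costs nothing in this measure, so the whole stream is handled by a one-line induction.
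\item Second, we derive the guarantees for SI and for the test from the same one-dimensional inequality. No moment generating function and no theorem on random matrices is used.
\end{itemize}
The argument also accounts for repeated tests on one buffer, which the original proof passes over, and it yields the bound of \citet{Luo} in a few more lines.

\section{Preliminaries}
This section recalls the two subroutines of SCOD. We write $m=\max(m_x,m_y)$ and assume $1\le\ell\le\min(m_x,m_y)$. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros, and $\nnz(A)$ counts its non-zero entries.

\subsection{Co-occurring Directions}
The step taken from COD is dense shrinkage (DS). Given $D_X,D_Y$ with $2\ell$ columns each, it computes thin QR decompositions and a thin singular value decomposition (SVD),
\[
D_X=Q_XR_X,\qquad D_Y=Q_YR_Y,\qquad R_XR_Y^T=U\Sigma V^T,
\]
and sets $\widetilde\Sigma=\max(\Sigma-\sigma_\ell(\Sigma)I,0)$. It returns the first $\ell$ columns of $Q_XU\widetilde\Sigma^{1/2}$ and of $Q_YV\widetilde\Sigma^{1/2}$, whose other columns are zero. Only its effect on the product matters to us. If $D=D_XD_Y^T$ has the SVD $\sum_k\sigma_k\mathbf{u}_k\mathbf{v}_k^T$, the product of the outputs is
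\begin{equation}\label{eq:shrink}
\Sh(D)=\sum_k\max(\sigma_k-\sigma_\ell,0)\,\mathbf{u}_k\mathbf{v}_k^T .
\end{equation}

\subsection{Simultaneous Iteration}
Let $S_X,S_Y$ be two buffer matrices and $A=S_XS_Y^T$. Given an integer $q\ge0$, SI computes
\[
K=(AA^T)^qAG,\qquad G\sim\mathcal{N}(0,1)^{m_y\times\ell},
\]
by sparse multiplications, and finds $Q$ with $\ell$ orthonormal columns whose span contains the columns of $K$. It returns $C_X=Q$ and $C_Y=A^TQ$. Thus $C_XC_Y^T=PA$, where $P=QQ^T$ is an orthogonal projection with $PK=K$. Guarantees of the following type are well known \citep{HMT,MM,Liberty16}. We give a direct proof in the appendix.
\begin{lem}\label{lem:si}
For any $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\|A-PA\|\le(\ell m_x/\beta)^{1/(2q+1)}\,\sigma_{\ell+1}(A).
\]
\end{lem}
\citet{WZ} take $q=O(\log m_x)$, with an unspecified constant large enough to give the factor $11/10$. To be explicit, we require
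\begin{equation}\label{eq:q}
(11/10)^{2q+1}\ge3\ell m_x,
\end{equation}
which holds for $q=\lceil11\log(2m_x)\rceil$. Our analysis uses (\ref{eq:q}) only to obtain the factor $11/10$ with probability $2/3$. Hence it also covers any smaller $q$ for which SI has the guarantee assumed in their paper.

\section{Main Results}
We begin with the guarantee for one buffer, and then state the error bounds for SCOD. After that, we check the space and runtime, and compare the proof with earlier ones. The proofs of the lemmas and theorems are in the appendix.

\subsection{Verified Simultaneous Iteration}
Define the weight of a buffer as $w=\sum_i\|S_{X,i}\|_2\|S_{Y,i}\|_2$, where $i$ ranges over its columns. Applying the triangle inequality to $A=\sum_iS_{X,i}S_{Y,i}^T$ and $PA=\sum_i(PS_{X,i})S_{Y,i}^T$, we have
\begin{equation}\label{eq:weight}
\ell\,\sigma_{\ell+1}(A)\le\|A\|_*\le w
\qquad\text{and}\qquad
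\|PA\|_*\le w.
\end{equation}
Algorithm \ref{alg:vsi} restates the verified simultaneous iteration (VSI) of \citet{WZ}. The matrix $C$ is only applied to vectors and is never formed. If $w=0$, then $A=0$, and we read $C$ as $0$.

\begin{algorithm}[ht]
\caption{Verified Simultaneous Iteration (VSI), $j$-th call}\label{alg:vsi}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $S_X,S_Y$ of weight $w$, sketch size $\ell$, $\delta\in(0,1)$
\STATE $p=\lceil\log(2j^2\sqrt{m_xe}/\delta)\rceil$, $\Delta=11w/(10\ell)$
\REPEAT
\STATE $C_X,C_Y=\mathrm{SI}(S_X,S_Y)$, with a fresh $G$
\STATE $C=(S_XS_Y^T-C_XC_Y^T)/\Delta$, and draw a fresh $\mathbf{x}\sim\mathcal{N}(0,I_{m_x})$
\UNTIL{$\|(CC^T)^p\mathbf{x}\|_2\le\|\mathbf{x}\|_2$}
\STATE \textbf{return} $C_X,C_Y$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:vsi}
The $j$-th call of VSI takes at most $3/2$ rounds in expectation. With probability at least $1-\delta/(2j^2)$, its output $C_XC_Y^T=PA$ satisfies $\ell\|A-PA\|\le2w$.
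\end{lem}

\subsection{Sparse Co-occurring Directions}
SCOD is restated in Algorithm \ref{alg:scod}, where we make explicit that the last buffer is processed even if it is not full.\footnote{The condition $i=n$ is absent from the pseudocode of \citet{WZ}, but their proof assumes it by writing $XY^T$ as the sum of the processed buffers. It is necessary. If $m_x=m_y=5$, $n=\ell=4$ and $X=Y$ has a single non-zero entry, the buffer never fills, and the zero sketch violates (\ref{eq:WZ}).}

\begin{algorithm}[ht]
\caption{Sparse Co-occurring Directions (SCOD)}\label{alg:scod}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $X\in\R^{m_x\times n}$, $Y\in\R^{m_y\times n}$, sketch size $\ell$, $\delta\in(0,1)$
\STATE Set $B_X=0_{m_x\times\ell}$, $B_Y=0_{m_y\times\ell}$, and let $S_X,S_Y$ be empty
\FOR{$i=1,\dots,n$}
\STATE Append $X_i$ to $S_X$ and $Y_i$ to $S_Y$
\IF{$\max(\nnz(S_X),\nnz(S_Y))\ge m\ell$, or $S_X$ has $m$ columns, or $i=n$}
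\STATE $C_X,C_Y=\mathrm{VSI}(S_X,S_Y,\ell,\delta)$
\STATE $B_X,B_Y=\mathrm{DS}([B_X,C_X],[B_Y,C_Y])$
\STATE Empty $S_X$ and $S_Y$
\ENDIF
\ENDFOR
\STATE \textbf{return} $B_X,B_Y$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For all $X\in\R^{m_x\times n}$, $Y\in\R^{m_y\times n}$, $\ell\le\min(m_x,m_y)$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the output of Algorithm \ref{alg:scod} satisfies
\[
\|XY^T-B_XB_Y^T\|\le\frac{3\|X\|_F\|Y\|_F}{\ell}.
\]
\end{thm}
Since $3<16/5$, this implies (\ref{eq:WZ}). The guarantee for rank-$k$ approximation follows as well.
\begin{thm}\label{thm:proj}
For $k\le\ell$, let $\bar U,\bar V$ consist of the top $k$ left and right singular vectors of $B_XB_Y^T$. With probability at least $1-\delta$,
\[
\|XY^T-\bar U\bar U^TXY^T\bar V\bar V^T\|\le\sigma_{k+1}(XY^T)+\frac{9\|X\|_F\|Y\|_F}{\ell}.
\]
\end{thm}
The right side is at most $(1+\epsilon)\sigma_{k+1}(XY^T)$ once $\ell\ge9\|X\|_F\|Y\|_F/(\epsilon\,\sigma_{k+1}(XY^T))$. This is Theorem 3 of \citet{WZ} with $9$ in place of $64/5$.

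\subsection{Space and Runtime Analysis}
Every stored matrix is either a buffer with $O(m\ell)$ non-zero entries or has $O(m\ell)$ entries in total, so the space is $O(m\ell)$. Let $N=\nnz(X)+\nnz(Y)$. The number of buffers is $s\le N/(m\ell)+n/m+1$. A call of DS takes $O(m\ell^2)$ time, and a round of VSI takes
\[
O\big((\nnz(S_X)+\nnz(S_Y))\ell q+m\ell(\ell+q+p)\big)
\]
time. By Lemma \ref{lem:vsi}, the expected total is $\widetilde O(N\ell+sm\ell^2)$, where $\widetilde O$ omits logarithmic factors. If the buffer fills at least once, then $sm\ell=O(N+n\ell)$, and we recover the bound $\widetilde O(N\ell+n\ell^2)$ of \citet{WZ}. Otherwise $s=1$, and the cost is $\widetilde O(m\ell^2)$.

\subsection{Discussions}
First, we record where the ingredients come from. That shrinkage pays for its error with nuclear norm is the idea of \citet{Liberty13} and \citet{COD}, and the latter also note that COD sketches can be merged. \citet{Liberty22} gave a very short proof for FD by working with the product instead of its factors, as we do. That proof uses the trace of positive semidefinite matrices and has no compression step. Our potential is a matrix analogue of the invariant used to merge frequent-item summaries \citep{Agarwal}. The same expression appears in the variational formula for Ky Fan norms \citep[Chapter IV]{Bhatia}.

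Testing a norm with a powered random vector goes back to \citet{Dixon}, and \citet{SFD} analyze one such test by a density bound, with unspecified constants. The closest proof of Lemma \ref{lem:si} is that of \citet{Liberty16}. It also examines a vector orthogonal to $K$ in SVD coordinates, but then invokes bounds on the extreme singular values of Gaussian matrices. We avoid these bounds by conditioning on a normal vector to the other rows, a standard device \citep{RV}. Our convexity step is a form of the power inequality of \citet{HMT}. What we contribute is the combination, in which one potential and one scalar inequality prove the entire theorem.

Second, the original proof bounds the probability that a single test accepts a bad compression. However, VSI keeps testing until something is accepted, so the error bound also needs a lower bound on the probability of acceptance. This is the only role of Lemma \ref{lem:si} in Theorem \ref{thm:main}. A reader who takes the guarantee for SI as given, as \citet{WZ} do, needs only Sections \ref{sec:main} and \ref{sec:vsi}.

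Third, the same proof covers the algorithm of \citet{Luo}, which drops the test and lets $q$ grow with the buffer index $t$. It also rebalances the factors $C_X,C_Y$, which does not change their product. We use the notation of Section \ref{sec:main}. For $k<\ell$, let $\|\cdot\|_{(k)}$ be the sum of the $k$ largest singular values, and let $\tau=\|X\|_F\|Y\|_F-\|XY^T\|_{(k)}$. If $(1+\epsilon)^{2q_t+1}\ge2t^2\ell m_x/\delta$, then Lemma \ref{lem:si} and a union bound give, with probability at least $1-\delta$,
\[
\sum_t\|A_t-P_tA_t\|\le(1+\epsilon)\sum_t\frac{w_t-\|A_t\|_{(k)}}{\ell-k}\le\frac{(1+\epsilon)\tau}{\ell-k}.
\]
Substituting this and $\|B_s\|_*\ge\|XY^T\|_{(k)}-k\|XY^T-B_s\|$ into (\ref{eq:master}), we obtain
\[
\|XY^T-B_s\|\le\left(\frac{1}{\ell-k}+\frac{(1+\epsilon)\ell}{(\ell-k)^2}\right)\tau,
\]
which equals their bound.

\section{Conclusions}
We have given a self-contained proof of the error bound of SCOD, with the constant $3$ instead of $16/5$. A potential that shrinkage cannot increase reduces the analysis to one buffer, and the bound on the normal density controls both the compression of that buffer and its verification.

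\appendix
\section{Theoretical Analysis}
We use one estimate for Gaussian variables. If $g\sim\mathcal{N}(0,1)$ and $Z\ge0$ is independent of $g$, then
\begin{equation}\label{eq:density}
\Pr[\,|g|\le Z\,]\le\E Z,
\end{equation}
because, given $Z$, the interval $[-Z,Z]$ has length $2Z$ and the density of $g$ is below $1/2$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}
Define
\[
\Phi(A,B)=\ell\|A-B\|+\|B\|_* .
\]
By (\ref{eq:shrink}), shrinkage moves $D$ by $\sigma_\ell(D)$ in spectral norm, and lowers its nuclear norm by at least $\ell\sigma_\ell(D)$. Hence $\Phi(A,\Sh(D))\le\Phi(A,D)$ for all $A$ and $D$.

For $t=1,\dots,s$, let $A_t$ and $w_t$ be the product and the weight of the $t$-th buffer. They are not random, and $\sum_tA_t=XY^T$. Let $P_tA_t$ be the product returned by VSI. The product of the sketches evolves as $B_0=0$ and $B_t=\Sh(B_{t-1}+P_tA_t)$. With $M_t=A_1+\dots+A_t$, the above property and the triangle inequality give
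\[
\Phi(M_t,B_t)\le\Phi(M_{t-1}+A_t,\;B_{t-1}+P_tA_t)\le\Phi(M_{t-1},B_{t-1})+\Phi(A_t,P_tA_t).
\]
By induction and (\ref{eq:weight}),
\begin{equation}\label{eq:master}
\ell\|XY^T-B_s\|+\|B_s\|_*\le\sum_{t=1}^s\big(\ell\|A_t-P_tA_t\|+w_t\big).
\end{equation}
By Lemma \ref{lem:vsi}, except with probability $\sum_t\delta/(2t^2)<\delta$, the right side is at most
\[
3\sum_{t=1}^sw_t=3\sum_{i=1}^n\|X_i\|_2\|Y_i\|_2\le3\|X\|_F\|Y\|_F,
\]
where the last step is the Cauchy--Schwarz inequality. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:vsi}}\label{sec:vsi}
The case $w=0$ is trivial, so let $w>0$. A round with $\|C\|\le1$ is always accepted. By Lemma \ref{lem:si} with $\beta=1/3$, together with (\ref{eq:q}) and (\ref{eq:weight}), a round has $\|C\|\le1$ with probability at least $2/3$. The rounds are independent and identically distributed, so their expected number is at most $3/2$.

Call a round bad if $\ell\|A-PA\|>2w$, in which case $\|C\|^4>(20/11)^4>10$. Condition on such a $C$, let $\mathbf{u}$ be its top left singular vector, and write $\mathbf{x}=g\mathbf{u}+\mathbf{x}'$ with $\mathbf{x}'\perp\mathbf{u}$. Then $g\sim\mathcal{N}(0,1)$ is independent of $\mathbf{x}'$, and $\E\|\mathbf{x}'\|_2\le\sqrt{m_x}$. Acceptance implies
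\[
10^pg^2\le\|(CC^T)^p\mathbf{x}\|_2^2\le g^2+\|\mathbf{x}'\|_2^2,
\]
and hence $|g|\le3^{-p}\|\mathbf{x}'\|_2$, since $10^p-1\ge9^p$ for $p\ge1$. By (\ref{eq:density}) and the choice of $p$, this has probability at most $e^{-p}\sqrt{m_x}\le\delta/(2\sqrt{e}\,j^2)\le\delta/(3j^2)$. The returned round is distributed as one round conditioned on acceptance. So it is bad with probability
\[
\frac{\Pr[\text{bad and accepted}]}{\Pr[\text{accepted}]}\le\frac{\delta/(3j^2)}{2/3}=\frac{\delta}{2j^2}. \tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:si}}
Let $r=2q+1$ and $L=\ell\sqrt{m_x}/\beta$. Take an SVD $A=\sum_k\sigma_k\mathbf{u}_k\mathbf{v}_k^T$ with $\min(m_x,m_y)$ terms. Then $K=\sum_k\sigma_k^r\mathbf{u}_k\mathbf{h}_k^T$, where the vectors $\mathbf{h}_k=G^T\mathbf{v}_k$ are independent and distributed as $\mathcal{N}(0,I_\ell)$.

For each $i\le\ell$, choose a unit vector $\mathbf{z}_i\in\R^\ell$ orthogonal to the $\ell-1$ vectors $\mathbf{h}_k$ with $k\le\ell$ and $k\ne i$, as a function of these vectors only. Given $\mathbf{z}_i$, the numbers $g_{ik}=\mathbf{h}_k^T\mathbf{z}_i$ for $k=i$ and for $k>\ell$ are independent standard normals. By (\ref{eq:density}) and a union bound, except with probability $\ell\sqrt{m_x}/L=\beta$,
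\begin{equation}\label{eq:good}
|g_{ii}|>\frac1L\Big(\sum_{k>\ell}g_{ik}^2\Big)^{1/2}\qquad\text{for all }i\le\ell .
\end{equation}

Assume (\ref{eq:good}). Take any $\mathbf{y}$ with $\|\mathbf{y}\|_2\le1$ and $P\mathbf{y}=0$, and put $a_k=\mathbf{y}^T\mathbf{u}_k$, so that $\sum_ka_k^2\le1$. Since $PK=K$, for each $i\le\ell$ we have
\[
0=\mathbf{y}^TK\mathbf{z}_i=a_i\sigma_i^rg_{ii}+\sum_{k>\ell}a_k\sigma_k^rg_{ik}.
\]
The Cauchy--Schwarz inequality and (\ref{eq:good}) now give $|a_i|\sigma_i^r\le L\sigma_{\ell+1}^r$. The same bound holds for $i>\ell$, because $L\ge1$. By Jensen's inequality, with the remaining weight $1-\sum_ka_k^2$ placed at zero,
\[
\|\mathbf{y}^TA\|_2^{2r}=\Big(\sum_ka_k^2\sigma_k^2\Big)^r\le\sum_ka_k^2\sigma_k^{2r}\le m_xL^2\sigma_{\ell+1}^{2r}=(\ell m_x/\beta)^2\sigma_{\ell+1}^{2r}.
\]
The lemma follows, since $\|A-PA\|$ is the maximum of $\|\mathbf{y}^TA\|_2$ over such $\mathbf{y}$. \hfill$\square$

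\subsection{Proof of Theorem \ref{thm:proj}}
Let $B=B_XB_Y^T$ and $E=XY^T-B$. The linear map $\Pi(M)=\bar U\bar U^TM\bar V\bar V^T$ does not increase the spectral norm, and $\|B-\Pi(B)\|=\sigma_{k+1}(B)$. Therefore
\[
\|XY^T-\Pi(XY^T)\|\le\sigma_{k+1}(B)+2\|E\|\le\sigma_{k+1}(XY^T)+3\|E\|,
\]
where the last step is Weyl's inequality $\sigma_{k+1}(B)\le\sigma_{k+1}(B+E)+\|E\|$. It remains to bound $\|E\|$ by Theorem \ref{thm:main}. \hfill$\square$

\end{document}
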